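\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\ADD}{\mathrm{ADD}}
\newcommand{\PFA}{\mathrm{PFA}}
\newcommand{\WADD}{\mathrm{WADD}}
\newcommand{\CADD}{\mathrm{CADD}}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{A Complete Class Theorem for Robust Quickest Change Detection in Non-Stationary Processes with a Least Favorable Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
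Robust detection of a change is studied for time-varying families of equivalent densities that are stochastically bounded by a least favorable law (LFL). Randomized stopping is allowed. Earlier work shows that the Shiryaev and CUSUM algorithms are robust optimal provided they are optimal at the LFL. Here no optimality is assumed. It is shown that every stopping time can be replaced by a monotone scalar recursion with the same false alarm distribution, whose worst-case delay is at most the delay of the original rule at the LFL. When the pre-change law is known, one replacement serves Lorden's criterion, Pollak's criterion and every prior at once. The robust and LFL problems then have the same value under any constraint on the false alarm distribution, and this property characterizes stochastic boundedness. For every prior, a generalized Shiryaev algorithm is shown to be exactly minimax for the Bayes risk, even when the pre-change law is only known to be stochastically bounded. Finally, for monotone models with a known pre-change law and an LFL that depends on the change point, the equality of values persists for the Bayesian and Pollak criteria but can fail for Lorden's.
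\end{abstract}

\section{Introduction}

The basic model of quickest change detection (QCD) consists of independent observations $X_1,X_2,\dots$ whose density switches from $f$ to $g$ at an unknown time $\nu$. One looks for a stopping time that reacts soon after $\nu$ and rarely before it. Two exact solutions are classical. For a geometric prior on $\nu$ with parameter $\rho$, it is optimal to threshold the statistic
\[
R_n=\frac{R_{n-1}+\rho}{1-\rho}\,\frac{g(X_n)}{f(X_n)}
\]
of \citet{shiryaev}. For the minimax criterion of \citet{lorden}, it is optimal to threshold the CUSUM statistic
\[
W_n=\Big(W_{n-1}+\log\frac{g(X_n)}{f(X_n)}\Big)^+,
\]
as shown by \citet{moustakides}.

In a non-stationary robust model, the post-change density at time $n$ is an unknown member of a known family $\mathcal P_n$. \citet{hou23} assume that these families are stochastically bounded by a least favorable law (LFL) $\bar G=\{\bar g_n\}$. Their main results, Theorems 2.3 and 3.1 of that paper, are implications: \emph{if} the generalized Shiryaev or CUSUM algorithm is optimal when the post-change law is $\bar G$, then it is robust optimal. They verify the exact form of this premise for a constant LFL and, in the Bayesian case, for a periodic one, with a geometric prior in the Bayesian results. The implications give no information when the premise fails.

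The aim of this paper is to remove the premise, together with the restriction to two algorithms and two criteria. We prove that, under stochastic boundedness and with a known pre-change law, the mean delays that \emph{any} stopping time achieves at the LFL can be guaranteed over the whole post-change family, without altering its false alarm distribution. Throughout, the densities are equivalent, as in \citet{hou23}, and stopping times may be randomized.

Section~\ref{sec:bayes} sets up the model and solves the Bayesian problem. Section~\ref{sec:minimax} contains the main result, Theorem~\ref{thm:main}. Section~\ref{sec:exact} deduces exact robust optimality and proves a converse. Section~\ref{sec:general} treats an LFL that depends on the change point, and Section~\ref{sec:examples} gives examples.

\subsection{Motivating Applications}

The applications considered by \citet{hou23} suggest three extensions.
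\begin{enumerate}
\item \emph{Disease surveillance.} Counts during an outbreak depend on earlier counts, and the baseline rate is often known only through an upper bound. We therefore place the assumptions on conditional laws and allow an uncertain pre-change law.
\item \emph{Alarm budgets.} An operator may limit the chance of a false alarm in each week, and not only the mean time to a false alarm. This calls for results that preserve the whole false alarm distribution.
\item \emph{Approaching objects.} A lower bound on the signal of an aircraft or a piece of debris depends on the time since it appeared. The LFL then depends on $\nu$.
\end{enumerate}

\subsection{Contributions and Relation to Earlier Work}

For stationary, stochastically bounded classes, \citet{uvm} proved exact robust optimality under Lorden's criterion. With a known pre-change law, they also obtained an exact result for a geometric prior and an asymptotic result for the criterion of \citet{pollak}. \citet{molloy} allowed non-stationary data with a stationary LFL. Periodic Bayesian problems were solved by \citet{banerjee} and \citet{oley}. \citet{hou24} extended the Lorden result of \citet{hou23} to uncertain pre-change laws, several streams, and an LFL depending on $\nu$. Their single-stream theorem again assumes optimality at the LFL. For known i.i.d.\ laws, \citet{tajer} showed that Pollak's problem has an optimizer, and that time-varying Shiryaev--Roberts rules approach its value.

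Our contributions are as follows. The first three concern an LFL that does not depend on $\nu$.
\begin{enumerate}
\item Under stochastic boundedness, monotone scalar recursions form an essentially complete class (Theorem~\ref{thm:main}). The comparison holds for the distribution of the conditional mean delay, at all change points simultaneously.
\item With a known pre-change law, the robust and LFL problems have equal values for all three criteria and all false alarm constraints if and only if stochastic boundedness holds (Theorems~\ref{thm:exact} and~\ref{thm:converse}). Under stochastic boundedness and a tightness condition, the robust Lorden and Pollak problems with a mean time to false alarm constraint have exact solutions in our class.
\item Under stochastic boundedness and with a known pre-change law, a generalized Shiryaev algorithm is exactly robust optimal for every prior and every false alarm level. For the Bayes risk, the pre-change law may be uncertain too (Theorem~\ref{thm:bayes}). The Bayesian theorems of \citet{uvm} and \citet{hou23} need it to be known.
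\item For monotone models with a known pre-change law, the whole delay distribution can be guaranteed, even if the LFL depends on $\nu$ (Theorem~\ref{thm:iso}). In that generality the equality of values is false for Lorden's criterion (Example~\ref{ex:counter}).
\end{enumerate}

Several tools are borrowed. Monotone complete classes are known for one-sided sequential tests \citep{bcs}, and recursions on uniform variables resemble the combination tests of \citet{brannath}. Lemma~\ref{lem:step} is related to the theorem of \citet{gutmann} on monotone functions with given marginals. Its proof approximates by positive weights in the manner of \citet{abb}. The dynamic program in Section~\ref{sec:bayes} is the standard one, and Section~\ref{sec:general} uses isotonic projection \citep{rwd}.

\section{Robust Optimality in a Bayesian Setting with an Arbitrary Prior}\label{sec:bayes}

The observations take values in a standard Borel space. All densities are taken with respect to one $\sigma$-finite measure and define equivalent laws. For each $n$ we are given a pre-change family $\mathcal Q_n$ and a post-change family $\mathcal P_n$. If $\nu=k$, the conditional density of $X_n$ given the earlier observations is
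\begin{equation}\label{eq:model}
\begin{cases}
f_n(\cdot\mid X_1,\dots,X_{n-1})\in\mathcal Q_n, & n<k,\\
g_{n,k}(\cdot\mid X_1,\dots,X_{n-1})\in\mathcal P_n, & n\ge k.
\end{cases}
\end{equation}
Suprema over $F=\{f_n\}$ and $G=\{g_{n,k}\}$ range over all jointly measurable choices. Note that $F$ does not depend on $k$. Let $\mathcal G_0$ be the set of those $G$ that depend neither on the past nor on $k$. The model of \citet{hou23} is the case $\mathcal Q_n=\{f\}$, $G\in\mathcal G_0$.

Let $\xi_1,\xi_2,\dots$ be i.i.d.\ uniform on $(0,1)$ and independent of the data. Put $\F_n=\sigma(X_i,\xi_i:i\le n)$, with $\F_0$ trivial. Stopping times refer to this filtration and take values in $\{1,2,\dots,\infty\}$. We use $0\cdot\infty=0$.

Fix $\bar f_n\in\mathcal Q_n$ and $\bar g_n\in\mathcal P_n$, and set
\[
\bar F=\{\bar f_n\},\qquad \bar G=\{\bar g_n\},\qquad L_n=\frac{\bar g_n(X_n)}{\bar f_n(X_n)}\in(0,\infty).
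\]
We write $\Prob_k^{F,G}$ for the law \eqref{eq:model} and $\Prob_\infty^F$ for the law without a change. \emph{A superscript equal to $\bar F$ or $\bar G$ is omitted}, here and in all performance measures. The pre-change law is called \emph{known} if $\mathcal Q_n=\{\bar f_n\}$ for all $n$.

\begin{definition}[Stochastic boundedness]\label{def:sb}
The families are stochastically bounded by the LFL $(\bar F,\bar G)$ if, for all $n$, $t$, $f\in\mathcal Q_n$ and $g\in\mathcal P_n$,
\[
\Prob_{X_n\sim f}(L_n>t)\le \Prob_{X_n\sim\bar f_n}(L_n>t),\qquad
\Prob_{X_n\sim g}(L_n>t)\ge \Prob_{X_n\sim\bar g_n}(L_n>t).
\]
\end{definition}

For a known pre-change law this is the condition of \citet{hou23}. We need the following conditional form of Lemma III.1 of \citet{uvm}.

\begin{lemma}\label{lem:compare}
Assume stochastic boundedness. Let $\psi$ be a bounded Borel function of $(L_i,\xi_i)_{i\le n}$ that is nonincreasing in each $L_i$. Then $\E_\infty^F\psi\ge\E_\infty\psi$ and $\E_k^G\psi\le\E_k\psi$ for all $F$, $G$ and $k$.
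\end{lemma}

\begin{proof}
The variable $\E_\infty^F[\psi\mid\F_{n-1}]$ is at least the integral of $\psi$ over $X_n\sim\bar f_n$ and $\xi_n$. That integral is a function of the same kind with $n-1$ in place of $n$, so the first inequality follows by induction. For the second, integrate out the times $i=n,\dots,k$ against $\bar g_i$ in the same way.
\end{proof}

Let $\pi$ be any prior on $\{1,2,\dots\}$. Put $\Pi_n=\sum_{k>n}\pi_k$ and $\Pi_\infty=0$. The probability of a false alarm and the average delay are
\begin{align*}
\PFA^F(\tau)&=\sum_k\pi_k\Prob_\infty^F(\tau<k)=\E_\infty^F\Pi_\tau,\\
\ADD^{F,G}(\tau)&=\sum_k\pi_k\E_k^{F,G}(\tau-k)^+=\sum_n\sum_{k\le n}\pi_k\Prob_k^{F,G}(\tau>n).
\end{align*}
For $\lambda\ge0$, the Bayes risk is $B_\lambda^{F,G}=\lambda\,\PFA^F+\ADD^{F,G}$. The robust problem of \citet{hou23} has a known pre-change law and reads
\begin{equation}\label{eq:robbayes}
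\inf_{\tau:\ \PFA(\tau)\le\alpha}\ \sup_G\ \ADD^G(\tau).
\end{equation}

Define $S_0=0$ and $S_n=(S_{n-1}+\pi_n)L_n$. Up to the factor $\Pi_n$, this is the generalized Shiryaev statistic. Its thresholds come from the recursion
\begin{equation}\label{eq:bellman}
J_n(s)=\min\big\{\lambda\Pi_n,\ s+\E_\infty J_{n+1}\big((s+\pi_{n+1})L_{n+1}\big)\big\},\qquad s\ge0.
\end{equation}
Run it backward from $J_N\equiv\lambda\Pi_N$. The recursion is nonexpansive in the supremum norm, so the results for horizons $N<N'$ differ by at most $\lambda\Pi_N$. As $N\to\infty$ we obtain a solution with $0\le J_n\le\lambda\Pi_n$, nondecreasing in $s$ and continuous in $(\lambda,s)$.

The second entry of the minimum is at most $\lambda\Pi_n$ at $s=0$ and grows at least as fast as $s$. Hence it equals $\lambda\Pi_n$ at a unique point $A_n\ge0$, which is continuous in $\lambda$. For $r\in[0,1]$, let
\begin{equation}\label{eq:shir}
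\tau_{\lambda,r}=\inf\{n\ge1:\ S_n>A_n,\ \text{or}\ S_n=A_n\text{ and }\xi_n\le r\}.
\end{equation}

\begin{theorem}\label{thm:bayes}
Assume stochastic boundedness, and let $\pi$ be any prior.
\begin{enumerate}
\item For all $\lambda\ge0$ and $r\in[0,1]$,
\[
\sup_{F,G}B_\lambda^{F,G}(\tau_{\lambda,r})=\inf_\tau\sup_{F,G}B_\lambda^{F,G}(\tau)=\inf_\tau B_\lambda(\tau).
\]
\item Suppose the pre-change law is known. For each $\alpha\in(0,1)$, some $\tau_{\lambda,r}$ solves \eqref{eq:robbayes}. It also solves the version in which $G$ ranges over any subclass containing $\bar G$, such as $\mathcal G_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The main point is that the remaining risk, given that the change has not yet occurred, is a nondecreasing function of the statistic.

\emph{Step 1: optimality at the LFL.} A change of measure gives
\[
B_\lambda(\tau)=\E_\infty\Big[\lambda\Pi_\tau+\sum_{1\le j<\tau}S_j\Big].
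\]
Start the statistic at $S_n=s$. For a stopping time $\sigma\ge n$, put $C(\sigma)=\lambda\Pi_\sigma+\sum_{n\le j<\sigma}S_j$. By \eqref{eq:bellman},
\[
M_j=J_j(S_j)+\sum_{n\le i<j}S_i
\]
is a $\Prob_\infty$-submartingale. Since $M_{\sigma\wedge N}\le C(\sigma)+\lambda\Pi_N$, we get $J_n(s)\le\E_\infty C(\sigma)$.

Let $\sigma_{n,s}\ge n$ be the rule \eqref{eq:shir} started from $S_n=s$. For $\sigma=\sigma_{n,s}$ the stopped process is a martingale, and
\[
M_{\sigma\wedge N}\ \ge\ \lambda\Pi_\sigma\ind\{\sigma\le N\}+\sum_{n\le j<\sigma\wedge N}S_j\ \uparrow\ C(\sigma).
\]
Thus $J_n(s)=\E_\infty C(\sigma_{n,s})$. Conditioning on $X_1$ shows that $\tau_{\lambda,r}$ minimizes $B_\lambda$, with value $\E_\infty J_1(S_1)$.

\emph{Step 2: two monotone functions.} Define
\[
a_n(s)=\lambda\E_\infty\Pi_{\sigma_{n,s}}+\sum_{k>n}\pi_k\E_k(\sigma_{n,s}-k)^+,\qquad
b_n(s)=\E_{n+1}(\sigma_{n,s}-n).
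\]
If the statistic starts from $s$ but we stop at $\sigma_{n,t}$, the expected cost is $a_n(t)+sb_n(t)$. For $s<t$ we have $\sigma_{n,t}\le\sigma_{n,s}$, so $b_n$ is nonincreasing. By Step 1,
\[
a_n(s)+sb_n(s)=J_n(s)\le a_n(t)+sb_n(t)\le a_n(t)+sb_n(s).
\]
As $sb_n(s)\le J_n(s)<\infty$, the function $a_n$ is nondecreasing.

\emph{Step 3: arbitrary laws.} Let $c_n(s)=\Prob_\infty(\sigma_{n,s}>n)$ and $s'=(s+\pi_{n+1})L_{n+1}$. Conditioning on the first step gives
\begin{align*}
a_n(s)&=(1-c_n(s))\lambda\Pi_n+c_n(s)\big[\E_\infty a_{n+1}(s')+\pi_{n+1}\E_{n+1}b_{n+1}(s')\big],\\
b_n(s)&=c_n(s)\big[1+\E_{n+1}b_{n+1}(s')\big].
\end{align*}
By Step 2 and Definition~\ref{def:sb}, the expectations on the right cannot increase when $\bar f_{n+1}$ and $\bar g_{n+1}$ are replaced by other members of their families. Write $\tau=\tau_{\lambda,r}$ and
\[
y_n=\E_\infty^F[a_n(S_n);\tau\ge n]+\sum_{k\le n}\pi_k\E_k^{F,G}[b_n(S_n);\tau\ge n].
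\]
Since $\Prob_{n+1}^{F,G}$ and $\Prob_\infty^F$ agree on $\F_n$, it follows that
\[
y_n\ge\lambda\Pi_n\Prob_\infty^F(\tau=n)+\sum_{k\le n}\pi_k\Prob_k^{F,G}(\tau>n)+y_{n+1}.
\]
Iterating, and using Step 2 once more at time $1$, we obtain
\[
B_\lambda^{F,G}(\tau)\le y_1\le\E_\infty[a_1(S_1)+\pi_1L_1b_1(S_1)]=\E_\infty J_1(S_1).
\]
Together with Step 1, this proves part 1.

\emph{Step 4: meeting the constraint.} Let $q(\lambda,r)=\PFA(\tau_{\lambda,r})$. The rule $\tau_{0,0}$ stops at the first $k$ with $\pi_k>0$ and has zero delay. We may therefore assume $q(0,0)>\alpha$.

The function $q$ is continuous and nondecreasing in $r$. Because each $A_n$ is continuous in $\lambda$, Fatou's lemma shows that $q(\cdot,0)$ is lower semicontinuous and $q(\cdot,1)$ is upper semicontinuous. Comparison with the constant rule $N$ gives $q(\lambda,r)\le\Pi_N+N/\lambda$. Hence there is a least $\lambda^*>0$ with $q(\lambda^*,0)\le\alpha$. For $\lambda<\lambda^*$ we have $q(\lambda,1)>\alpha$, so $q(\lambda^*,1)\ge\alpha$.

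Choose $r$ with $q(\lambda^*,r)=\alpha$. If $\PFA(\tau)\le\alpha$, part 1 yields
\[
\sup_G\ADD^G(\tau_{\lambda^*,r})\le B_{\lambda^*}(\tau)-\lambda^*\alpha\le\ADD(\tau).
\]
This proves part 2.
\end{proof}

\begin{remark}
\citet[Section III-D]{uvm} point out that $\bar F$ need not maximize the delay of the Shiryaev rule. Part 1 shows that any additional delay is offset by a fall in $\lambda\,\PFA$. Part 2 is not claimed for an uncertain pre-change law.
\end{remark}

\section{Robust Optimality in Minimax Settings: A Complete Class}\label{sec:minimax}

Now let $\nu$ be an unknown constant. The delays of Lorden and Pollak are
\begin{align*}
\WADD^{F,G}(\tau)&=\sup_k\ \esssup\ \E_k^{F,G}[(\tau-k+1)^+\mid\F_{k-1}],\\
\CADD^{G}(\tau)&=\sup_{k:\ \Prob_\infty(\tau\ge k)>0}\E_k^{G}[\tau-k+1\mid\tau\ge k].
\end{align*}

Let $H_n$ be the distribution function of $L_n$ under $\bar f_n$, and let $\ell_n$ be its quantile function. Put
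\[
V_n=H_n(L_n-)+\xi_n\,[H_n(L_n)-H_n(L_n-)].
\]
Under $\Prob_\infty$ the $V_n$ are i.i.d.\ uniform and $L_n=\ell_n(V_n)$ almost surely. For fixed $\xi_n$, the variable $V_n$ is nondecreasing in $L_n$.

\begin{definition}[Rank rule]
A \emph{rank update} is a Borel map $\Phi:[0,1]^2\to[0,1]$ that is nondecreasing in each argument and sends the uniform law on the square to the uniform law on $[0,1]$. Let $1=p_0\ge p_1\ge\dots\ge0$. Let $\Phi_n$ be rank updates with $\Phi_1(u,v)=v$, and with $\Phi_n(u,v)=u$ almost everywhere on $\{u\ge p_{n-1}\}$. The associated \emph{rank rule} is
\begin{equation}\label{eq:rank}
U_0=0,\qquad U_n=\Phi_n(U_{n-1},V_n),\qquad \hat\tau=\inf\{n\ge1:U_n\ge p_n\}.
\end{equation}
\end{definition}

A rank rule stores one number. It uses no randomization if every $H_n$ is continuous. Under $\Prob_\infty$ each $U_n$ with $n\ge1$ is uniform, and $\{\hat\tau>n\}=\{U_n<p_n\}$ almost surely. In particular, $\Prob_\infty(\hat\tau>n)=p_n$.

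We use two standard facts. The first is the rearrangement inequality. If $V$ and $W$ are uniform, $\ell\ge0$ is nondecreasing and $h\ge0$ is nonincreasing, then
\begin{equation}\label{eq:HL}
\E[\ell(V)h(W)]\ge\int_0^1\ell(v)h(v)\,dv.
\end{equation}
It follows from $\Prob(V>a,W<b)\ge(b-a)^+$ by integrating over level sets.

The second is Helly selection: every sequence of rank updates has a subsequence converging almost everywhere to a rank update. To see this, choose a subsequence that converges at rational points. Its lower and upper limits are monotone and Borel, and $\Phi_+(u,v)\le\Phi_-(u+t,v+t)$ for $t>0$. They thus agree at all but countably many points of each line of slope one. Almost everywhere convergence preserves the uniform law.

The next lemma makes one step of an arbitrary rule monotone.

\begin{lemma}\label{lem:step}
Let $U,V,W$ be uniform on $(0,1)$, with $U$ and $V$ independent. Let $\ell:(0,1)\to(0,\infty)$ be nondecreasing and integrable, and let $h,e:[0,1]\to[0,\infty]$ be nonincreasing. If
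\[
\E[\ell(V)h(W)\mid U]\le e(U)\quad\text{almost surely},
\]
then there is a rank update $\Phi$ such that
\[
\int_0^1\ell(v)\,h(\Phi(u,v))\,dv\le e(u)\quad\text{for almost every }u.
\]
\end{lemma}

\begin{proof}
Fix $m\ge1$. Put $h^m=\min(h,m)$ and $\ell^m(v)=v^{1/m}\ell(v)$, extended to the endpoints by limits. The function $\ell^m$ is strictly increasing. Split $[0,1]$ into consecutive intervals $I_1,\dots,I_m$ of length $1/m$. Let $K\subset\mathbb R^m$ consist of the vectors
\[
c_i=\E[\ell^m(V)h^m(W')\mid U\in I_i],\qquad i=1,\dots,m,
\]
as $W'$ ranges over all couplings of a uniform variable with $(U,V)$. The set $K$ is bounded, and it is convex because couplings can be mixed. The choice $W'=W$ gives a point $c^0\in K$ with $c^0_i\le e((i-1)/m)$.

For $w\in(0,\infty)^m$, let $T_w(u,v)=w_i\ell^m(v)$ when $u\in I_i$. Let $\Gamma_w$ be the distribution function of $T_w(U,V)$. Then $\Gamma_w(t)=m^{-1}\sum_jH(t/w_j)$, where $H$ is the continuous distribution function of $\ell^m(V)$. Put $\Phi_w=\Gamma_w\circ T_w$. The variable $W'=\Phi_w(U,V)$ is uniform, and it gives the point $c(w)\in K$ with
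\begin{equation}\label{eq:cw}
c_i(w)=\int_0^1\ell^m(v)\,h^m\big(\Gamma_w(w_i\ell^m(v))\big)\,dv.
\end{equation}
For any coupling, $w\cdot c=m\,\E[T_w(U,V)h^m(W')]$. Also, $T_w(U,V)$ is almost surely a nondecreasing function of $\Phi_w(U,V)$. By \eqref{eq:HL}, $c(w)$ minimizes $w\cdot c$ over $K$, and hence over its closure $\overline K$. The map $w\mapsto c(w)$ is continuous by dominated convergence, since $\Phi_w$ is continuous in $w$ and almost surely avoids the countably many jumps of $h^m$.

Let $c^*$ minimize $\sum_i\exp(m(c_i-c_i^0))$ over $\overline K$. The minimum is at most $m$, so
\begin{equation}\label{eq:cstar}
c_i^*\le\beta_i:=e\Big(\frac{i-1}m\Big)+\frac{\log m}m .
\end{equation}
By the first-order condition, $c^*$ minimizes $w\cdot c$ over $\overline K$ for the positive weights $w_i=\exp(m(c_i^*-c_i^0))$. For $z\in\mathbb R^m$ and small $t>0$, we therefore have
\[
(w+tz)\cdot\big(c(w+tz)-c^*\big)\ \le\ 0\ \le\ w\cdot\big(c(w+tz)-c^*\big).
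\]
Subtract, divide by $t$ and let $t\downarrow0$. This gives $z\cdot(c(w)-c^*)\le0$ for all $z$, that is, $c^*=c(w)$.

Now sort the entries of $w$ in increasing order. The function $\Gamma_w$ does not change, so by \eqref{eq:cw} the entries of $c(w)$ become sorted in decreasing order. They still satisfy \eqref{eq:cstar}, because $\beta_i$ is nonincreasing and so at most $i-1$ entries exceed $\beta_i$. For the sorted weights, $\Phi^m:=\Phi_w$ is a rank update, and
\[
\int_0^1\ell^m(v)\,h^m(\Phi^m(u,v))\,dv\le e(u-1/m)+\frac{\log m}m,\qquad u>1/m.
\]

Pass to a subsequence along which $\Phi^m$ converges almost everywhere to a rank update $\Phi$. For almost every $(u,v)$, the function $h$ is continuous at $\Phi(u,v)$ as a map into $[0,\infty]$. The integrand then converges to $\ell(v)h(\Phi(u,v))$. Since $e$ is continuous at almost every $u$, Fatou's lemma completes the proof.
\end{proof}

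For a stopping time $\tau$, denote its conditional mean delay at the LFL by
\[
\Delta_{k-1}=\E_k[(\tau-k+1)^+\mid\F_{k-1}]\in[0,\infty].
\]
Let $d_0$ be the constant function $\Delta_0$. For $n\ge1$, let
\[
d_n(u)=\inf\{t\ge0:\Prob_\infty(\Delta_n>t)\le u\},\qquad u\in[0,1],
\]
be the nonincreasing rearrangement of $\Delta_n$. We can now state the main result.

\begin{theorem}\label{thm:main}
Assume stochastic boundedness. For every stopping time $\tau$ there is a rank rule $\hat\tau$ with the following properties.
\begin{enumerate}
\item Under $\Prob_\infty$, the times $\hat\tau$ and $\tau$ have the same law. Moreover, $\Prob_\infty^F(\hat\tau>n)\ge\Prob_\infty(\tau>n)$ for all $F$ and $n$.
\item For all $k$, $F$ and $G$,
\begin{equation}\label{eq:dom}
\E_k^{F,G}[(\hat\tau-k+1)^+\mid\F_{k-1}]\le d_{k-1}(U_{k-1})\quad\text{almost surely}.
\end{equation}
Under $\Prob_\infty$, the right side has the same law as $\Delta_{k-1}$.
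\item The inequalities
\begin{gather*}
\sup_{F,G}\WADD^{F,G}(\hat\tau)\le\WADD(\tau),\qquad \sup_G\CADD^G(\hat\tau)\le\CADD(\tau),\\
\sup_G\ADD^G(\hat\tau)\le\ADD(\tau)\quad\text{for every prior}
\end{gather*}
hold simultaneously. In the last two, the pre-change law is $\bar F$.
\end{enumerate}
\end{theorem}

\begin{proof}
Take $p_n=\Prob_\infty(\tau>n)$. The proof rests on finding updates such that, for every $n\ge1$,
\begin{equation}\label{eq:key}
\ind\{u<p_{n-1}\}+\int_0^1\ell_n(v)\,d_n(\Phi_n(u,v))\,dv\le d_{n-1}(u)\quad\text{for almost every }u.
\end{equation}

\emph{Step 1: \eqref{eq:key} implies \eqref{eq:dom}.} In this step we use only that the $d_n$ are nonnegative and nonincreasing, with $d_0$ constant. On each $\F_n$, the law $\Prob_k^{F,G}$ is equivalent to $\Prob_\infty$. Hence $\{\hat\tau>n\}=\{U_n<p_n\}$ almost surely under this law too, and \eqref{eq:key} holds almost surely at $u=U_{n-1}$. For $n=1$ the latter is true because \eqref{eq:key} does not depend on $u\in[0,1)$.

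Given $\F_{n-1}$ and $\xi_n$, the variable $d_n(U_n)$ is nonincreasing in $L_n$. Under $\bar g_n$, the variable $V_n$ has density $\ell_n$. So for $n\ge k$, stochastic boundedness and \eqref{eq:key} give
\[
\ind\{\hat\tau>n-1\}+\E_k^{F,G}[d_n(U_n)\mid\F_{n-1}]\le d_{n-1}(U_{n-1}).
\]
Iterate over $n=k,\dots,N$, discard the term $d_N(U_N)\ge0$, and let $N\to\infty$. Since $\sum_{n\ge k}\ind\{\hat\tau>n-1\}=(\hat\tau-k+1)^+$, we obtain \eqref{eq:dom}.

\emph{Step 2: construction of the updates.} By a change of measure,
\[
\Delta_n=\sum_{j\ge n}\E_\infty[L_{n+1}\cdots L_j\,\ind\{\tau>j\}\mid\F_n].
\]
Consequently,
\begin{equation}\label{eq:rec}
\Delta_{n-1}=\ind\{\tau>n-1\}+\E_\infty[L_n\Delta_n\mid\F_{n-1}].
\end{equation}
Also, $\Delta_n\ge1$ on $\{\tau>n\}$ and $\Delta_n=0$ elsewhere. Thus $d_n\ge1$ on $[0,p_n)$, and for $n\ge1$ we have $d_n=0$ on $[p_n,1]$.

With the help of an auxiliary independent uniform variable, the randomized quantile transform writes any $[0,\infty]$-valued variable as its nonincreasing rearrangement evaluated at a uniform variable. For $n=1$, \eqref{eq:key} therefore follows from \eqref{eq:rec} and \eqref{eq:HL}.

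Let $n\ge2$ and $p=p_{n-1}$. If $p=0$, take $\Phi_n(u,v)=u$. Otherwise work under $\Prob_\infty(\cdot\mid\tau>n-1)$. Both $\Delta_{n-1}$ and $\Delta_n$ vanish off the conditioning event. Their conditional rearrangements are thus $u\mapsto d_{n-1}(pu)$ and $u\mapsto d_n(pu)$, and we can write
\[
\Delta_{n-1}=d_{n-1}(pU),\qquad \Delta_n=d_n(pW)
\]
with $U$ and $W$ uniform. Here $U$ is a function of $\Delta_{n-1}$ and an auxiliary variable, so $V_n$ is uniform and independent of $U$. By \eqref{eq:rec},
\[
\E[\ell_n(V_n)\,d_n(pW)\mid U]=d_{n-1}(pU)-1 .
\]
Apply Lemma~\ref{lem:step} with $h(w)=d_n(pw)$ and $e(u)=(d_{n-1}(pu)-1)^+$. With the resulting $\Phi$, define
\[
\Phi_n(u,v)=\begin{cases}p\,\Phi(u/p,v),&u<p,\\ u,&u\ge p.\end{cases}
\]
This is a rank update. For $u<p$, \eqref{eq:key} is the conclusion of the lemma. For $u\ge p\ge p_n$, the left side of \eqref{eq:key} is zero. This proves part 2.

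\emph{Step 3: the remaining claims.} We have $\Prob_\infty(\hat\tau>n)=p_n$, and $\ind\{\hat\tau>n\}$ is nonincreasing in each $L_i$. Lemma~\ref{lem:compare} gives part 1.

The bound on $\WADD$ follows from \eqref{eq:dom}, since $d_{k-1}\le\esssup\Delta_{k-1}$. Taking expectations in \eqref{eq:dom} with $F=\bar F$ gives
\[
\E_k^G(\hat\tau-k+1)^+\le\E_k(\tau-k+1)^+ .
\]
Both rules reach time $k$ with probability $p_{k-1}$. Dividing by $p_{k-1}$ gives the bound on $\CADD$. Subtracting $p_{k-1}$ and averaging over $\pi$ gives the bound on $\ADD$.
\end{proof}

\begin{remark}
The rule $\hat\tau$ depends only on $\tau$ and the LFL. The approximations in Lemma~\ref{lem:step} rank the product of a nondecreasing function of the old state and the slightly perturbed new likelihood ratio. The Shiryaev and CUSUM statistics have this product form. The final updates are obtained by compactness, and we do not give a closed formula for them.
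\end{remark}

\section{Exact Robust Optimality and a Converse}\label{sec:exact}

By a \emph{false alarm constraint} we mean any nonempty class $\mathcal C$ of stopping times defined by a condition on their law under $\Prob_\infty$. Bounds on $\PFA$, on $\E_\infty\tau$, and on the alarm probability in given time windows are examples.

\begin{theorem}\label{thm:exact}
Assume stochastic boundedness, and let $\alpha\in(0,1)$.
\begin{enumerate}
\item Suppose the pre-change law is known. For every false alarm constraint $\mathcal C$ and each $\mathrm{M}\in\{\ADD,\CADD,\WADD\}$,
\[
\inf_{\tau\in\mathcal C}\sup_G\mathrm M^G(\tau)=\inf_{\tau\in\mathcal C}\mathrm M(\tau).
\]
\item For general pre-change families,
\[
\inf_{\tau:\ \inf_F\E_\infty^F\tau\ge1/\alpha}\ \sup_{F,G}\WADD^{F,G}(\tau)=\inf_{\tau:\ \E_\infty\tau\ge1/\alpha}\WADD(\tau).
\]
\item Suppose also that
\begin{equation}\label{eq:tight}
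\lim_{t\to\infty}\ \sup_n\ \Prob_{X_n\sim\bar g_n}(L_n>t)=0.
\end{equation}
Then a rank rule attains the robust infimum in part 2. The same holds in part 1 for $\CADD$ and for $\WADD$ when $\mathcal C=\{\tau:\E_\infty\tau\ge1/\alpha\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
In parts 1 and 2, the inequality $\ge$ holds because the LFL is one of the admissible laws. The inequality $\le$ is Theorem~\ref{thm:main}.

For part 3, take stopping times $\tau_j$ with $\E_\infty\tau_j\ge1/\alpha$ whose delays $C_j$ at the LFL tend to the infimum $C^*$. The constant rule $\lceil1/\alpha\rceil$ is feasible, so we may assume $C_j\le C<\infty$. For either criterion, $\CADD(\tau_j)\le C$. Let $p_n^j$, $d_n^j$ and $\Phi_n^j$ be the objects constructed for $\tau_j$ in Theorem~\ref{thm:main}.

We bound the tails by a block argument, as \citet[Lemma 4.5]{tajer} does for i.i.d.\ data. Fix an integer $m\ge2C$, and choose $t\ge1$ so that the supremum in \eqref{eq:tight} is at most $1/(4m)$. By Markov's inequality and a union bound,
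\[
\Prob_k\Big(\tau_j<k+m,\ \max_{k\le i<k+m}L_i\le t\ \Big|\ \tau_j\ge k\Big)\ge\frac14
\]
whenever $p^j_{k-1}>0$. Changing measure to $\Prob_\infty$ gives
\begin{equation}\label{eq:tail}
p^j_{n+m}\le(1-t^{-m}/4)\,p_n^j\quad\text{for all }n\text{ and }j.
\end{equation}

By Helly selection and a diagonal argument, we may assume that for every $n$ we have $p_n^j\to p_n$, $d_n^j\to d_n$ pointwise, and $\Phi_n^j\to\Phi_n$ almost everywhere. The limits define a rank rule $\hat\tau$. By \eqref{eq:tail} and dominated convergence, $\E_\infty\hat\tau=\sum_{n\ge0}p_n\ge1/\alpha$. Lemma~\ref{lem:compare} extends this to every $F$.

For almost every $(u,v)$, the point $\Phi_n(u,v)$ lies in $(0,1)$ and is a continuity point of $d_n$. Monotonicity then gives
\[
\liminf_j d_n^j(\Phi_n^j(u,v))\ge d_n(\Phi_n(u,v)).
\]
By Fatou's lemma the limits satisfy \eqref{eq:key}, and hence \eqref{eq:dom}. For $\WADD$, the bounds $d_n^j\le C_j$ give $d_n\le C^*$. For $\CADD$, the bounds $\int_0^1d_n^j\le C_jp_n^j$ give $\int_0^1d_n\le C^*p_n$. In both cases the worst-case delay of $\hat\tau$ is at most $C^*$.
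\end{proof}

\begin{remark}
The same proof applies when the suprema run over any subclass containing the LFL. Condition \eqref{eq:tight} holds for every periodic LFL, a case for which \citet{hou23} have no exact minimax result. It also holds if the Kullback--Leibler divergences $D(\bar g_n\|\bar f_n)$ are bounded. Since the values agree at each $\alpha$, any asymptotic expansion of the optimal delay at the LFL is also an expansion of the robust optimal delay.
\end{remark}

Stochastic boundedness cannot be weakened in part 1.

\begin{theorem}\label{thm:converse}
Let the pre-change law be known, and let $\bar g_n\in\mathcal P_n$ be arbitrary. Suppose that, for every prior and every $\alpha\in(0,1)$,
\[
\inf_{\tau:\ \PFA(\tau)\le\alpha}\ \sup_{G\in\mathcal G_0}\ADD^G(\tau)=\inf_{\tau:\ \PFA(\tau)\le\alpha}\ADD(\tau).
\]
Then the families are stochastically bounded by $(\bar F,\bar G)$.
\end{theorem}

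\begin{proof}
Fix $n$, and regard $L_n$ as a function on the sample space. Let $t>0$ be a continuity point of $H_n$, and put $\varphi=\ind\{L_n>t\}$ and $\beta=\int\varphi\bar f_n$. By right continuity in $t$, it suffices to show $\int\varphi g\ge\int\varphi\bar g_n$ for $g\in\mathcal P_n$. If $\beta\in\{0,1\}$, this follows from equivalence.

Otherwise take $\pi_n=\pi_{n+1}=1/2$ and $\alpha=\beta/2$. The rule that stops at $n$ if $L_n>t$, and at $n+1$ if not, is feasible. Its delay at $\bar G$ is $\frac12(1-\int\varphi\bar g_n)$. So there are feasible rules $\tau_j$ whose worst-case delay exceeds this number by at most $1/j$. Put $\varphi_j(x)=\Prob_\infty(\tau_j\le n\mid X_n=x)$. The false alarm term for $\nu=n+1$ and the delay term for $\nu=n$ give
\[
\int\varphi_j\bar f_n\le\beta,\qquad \int\varphi_jg\ge\int\varphi\bar g_n-\frac2j\quad\text{for all }g\in\mathcal P_n.
\]
Taking $g=\bar g_n$, we find
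\[
\int|\varphi-\varphi_j|\,|L_n-t|\,\bar f_n=\int(\varphi-\varphi_j)(\bar g_n-t\bar f_n)\le\frac2j.
\]
Thus $\varphi_j\to\varphi$ in probability under $\bar f_n$, and by equivalence under every $g\in\mathcal P_n$. Letting $j\to\infty$ gives $\int\varphi g\ge\int\varphi\bar g_n$.
\end{proof}

\section{General Conditions for an LFL That Depends on the Change Point}\label{sec:general}

Identity \eqref{eq:rec} uses the fact that $\bar g_n$ does not depend on $\nu$. We now give a different construction that does not need this, and that controls the entire distribution of the delay.

The pre-change law is known in this section. A \emph{scenario} $\theta$ specifies the change point and possibly other features, such as the set of affected streams. In scenario $\theta$, the conditional density of $X_n$ given the past lies in a family $\mathcal P_{n,\theta}$ with a distinguished member $\bar g_{n,\theta}$. Before the change, $\mathcal P_{n,\theta}=\{\bar f_n\}$. Write $\Prob_\theta^G$ for any such law, and $\Prob_\theta$ for the law with independent $X_n\sim\bar g_{n,\theta}$.

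\begin{theorem}\label{thm:iso}
Let $T_n=T_n(X_n)$ be statistics with values in Euclidean spaces, ordered coordinatewise. Assume the following for all $n$ and $\theta$.
\begin{enumerate}
\item[(a)] The ratio $\bar g_{n,\theta}/\bar f_n$ is a nondecreasing Borel function of $T_n$.
\item[(b)] For every $g\in\mathcal P_{n,\theta}$ and every bounded nondecreasing Borel $\psi$, we have $\int\psi(T_n)g\ge\int\psi(T_n)\bar g_{n,\theta}$.
\end{enumerate}
Then for every stopping time $\tau$ there is a randomized stopping time $\tau^\circ$, with the same law under $\Prob_\infty$, such that
\[
\Prob_\theta^G(\tau^\circ>n)\le\Prob_\theta(\tau>n)\quad\text{for all }n,\ \theta\text{ and }G.
\]
\end{theorem}

\begin{proof}
Let $\mathcal K_n$ be the closure in $L^2(\Prob_\infty)$ of the bounded nonincreasing Borel functions of $(T_1,\dots,T_n)$. It is a convex cone that contains the constants and is closed under maxima and minima. The projection $x'$ of $x$ onto $\mathcal K_n$ is the unique element of $\mathcal K_n$ with
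\begin{equation}\label{eq:proj}
\E_\infty[(x-x')(h-x')]\le0\quad\text{for all }h\in\mathcal K_n.
\end{equation}
The projection preserves order. Indeed, let $x\ge y$ and $z=(y'-x')^+$. Use \eqref{eq:proj} for $x$ with $h=x'\vee y'$, and for $y$ with $h=x'\wedge y'$. Adding gives $\E_\infty[(x-y)z+z^2]\le0$, so $z=0$.

Let $\phi_n$ be the projection of $\ind\{\tau>n\}$ onto $\mathcal K_n$. By independence, $\E_\infty[\,\cdot\mid\F_n]$ maps $\mathcal K_{n+1}$ into $\mathcal K_n$. By \eqref{eq:proj}, $\phi_n$ is therefore also the projection of $\ind\{\tau>n\}$ onto $\mathcal K_{n+1}$. Order preservation gives $0\le\phi_{n+1}\le\phi_n\le1$ almost surely.

Choose versions that are nonincreasing $[0,1]$-valued Borel functions of $(T_1,\dots,T_n)$. These are obtained as upper limits of truncated approximants that converge almost surely. After replacing $\phi_n$ by $\min_{j\le n}\phi_j$, they are ordered everywhere. Define
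\[
\tau^\circ=\inf\{n\ge1:\phi_n\le\xi_1\}.
\]
Under each of our laws, the probability of $\{\tau^\circ>n\}$ is the expectation of $\phi_n$.

Taking $h=\phi_n\pm1$ in \eqref{eq:proj} gives $\E_\infty\phi_n=\Prob_\infty(\tau>n)$. Let $\Lambda=\prod_{i\le n}\bar g_{i,\theta}(X_i)/\bar f_i(X_i)$. By (a), $h=\phi_n-\min(\Lambda,m)$ belongs to $\mathcal K_n$. Using it in \eqref{eq:proj} and letting $m\to\infty$ gives $\E_\theta\phi_n\le\Prob_\theta(\tau>n)$. Finally, (b) and the backward integration of Lemma~\ref{lem:compare} give $\E_\theta^G\phi_n\le\E_\theta\phi_n$.
\end{proof}

Under (a) and (b), the equality in part 1 of Theorem~\ref{thm:exact} thus holds for $\ADD$ and $\CADD$. It also holds for moments and quantiles of the delay, and for the probability of missing a deadline. Once the false alarm law is fixed, each of these is nondecreasing in the tail probabilities of the stopping time. The choice $T_n=L_n$ covers the model of Section~\ref{sec:bayes} with a known pre-change law.

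\section{Examples}\label{sec:examples}

\begin{example}[Gaussian and Poisson observations]
Suppose that, given the past, $X_n$ is $\mathcal N(\mu_n,1)$ or $\mathrm{Pois}(\mu_n)$, where $\mu_n$ may depend on the earlier observations. Suppose $\mu_n\le\mu_n^0$ before the change and $\mu_n\ge\mu_n^1$ after it, for arbitrary known sequences $\mu_n^0<\mu_n^1$. In the Poisson case all means are positive.

Take the laws with means $\mu_n^0$ and $\mu_n^1$ as $\bar f_n$ and $\bar g_n$. Then $L_n$ is increasing in $X_n$, and both families are stochastically increasing in the mean. Definition~\ref{def:sb} holds, so Theorems~\ref{thm:bayes} and~\ref{thm:main} apply. This includes self-exciting counts with post-change mean $\mu_n^1+\kappa X_{n-1}$, where $\kappa\ge0$ is unknown and $X_0=0$.

If the pre-change mean is exactly $\mu_n^0$ and the post-change bound $\mu^1_{n,\nu}\ge\mu_n^0$ depends on $\nu$, Theorem~\ref{thm:iso} applies with $T_n=X_n$.
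\end{example}

\begin{example}[Failure for Lorden's criterion when the LFL depends on $\nu$]\label{ex:counter}
Let the observations be independent Bernoulli variables, and let $0<\epsilon<0.02$. The success probabilities under the LFL are as follows.
\[
\begin{array}{c|ccc}
 &X_2&X_3&X_4\\\hline
\nu=1&0.8&0.05&\epsilon\\
\nu=2&0.5&\epsilon&0.06\\
\nu=3&0.5&0.02&0.02\\
\nu=4&0.5&\epsilon&0.5\\
5\le\nu\le\infty&0.5&\epsilon&\epsilon
\end{array}
\]
All other observations are fair coins for every $\nu$. The only uncertainty is that, when $\nu=2$, the success probability of $X_2$ lies in $[0.5,0.8]$. Conditions (a) and (b) hold with $T_n=X_n$. Impose $\E_\infty\tau\ge104-101\epsilon$. We show that for small $\epsilon$ the Lorden value at the LFL is at most $100$, while the robust value is at least $100+\epsilon^2$.

For the first claim, consider a rule that does not stop before time $4$. At time $4$ it stops if $X_2=X_3=1$ or $(X_2,X_4)=(0,1)$. In the remaining cases with $X_4=1$, it stops with probability $0.02$. From time $5$ on, it stops with probability $0.01$ at each step. Under $\Prob_\infty$ it stops at time $4$ with probability at most $1.01\epsilon$, so it is feasible. Under $\Prob_k$ with $k\le4$, it stops at time $4$ with probability at least $(5-k)/100$, whatever the past. Its conditional mean delay is therefore at most $100$ for every $k$.

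For the second claim, suppose a feasible $\tau$ has worst-case Lorden delay at most $100+\epsilon^2$. Put
\[
s(X_2,X_3,X_4)=104+\epsilon^2-\E_\infty[\tau\mid X_2,X_3,X_4].
\]
The conditional expectation is the same under all the laws considered. The delay bound at $k=5$ and the fact that $\tau\ge1$ give $0\le s\le104$. For $k\le4$, the delay bound implies that the mean of $s$ under $\Prob_k^G$, given $X_1,\dots,X_{k-1}$, is at least $5-k$.

Write $y_i=s(i,1,0)$, $z_i=s(i,0,1)$ and $m_i=y_i+z_i$. Feasibility says $\E_\infty s\le101\epsilon+\epsilon^2$. Hence, with absolute implied constants,
\begin{equation}\label{eq:budget}
s(i,0,0)=O(\epsilon),\qquad m_0+m_1\le202+O(\epsilon).
\end{equation}
Now use the delay bound at $k=1$, at $k=2$ with success probability $0.8$, and at $k=3$ on $\{X_2=0\}$. Up to errors $O(\epsilon)$, these read
\begin{gather*}
0.05\,(0.8y_1+0.2y_0)\ge4,\qquad 0.06\,(0.8z_1+0.2z_0)\ge3,\\
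0.0196\,m_0+0.0004\cdot104\ge2.
\end{gather*}
To the same accuracy, $0.8m_1+0.2m_0\ge130$ and $m_0\ge99$. Therefore $m_0+m_1\ge236-O(\epsilon)$, which contradicts \eqref{eq:budget} for small $\epsilon$.
\end{example}

\section{Conclusion}

With a known pre-change law and an LFL that does not depend on the change point, stochastic boundedness is exactly the condition under which the robust and LFL problems have the same value for all three criteria and all false alarm constraints. Under it, every stopping time is matched by a rank rule, and the Bayesian problem is solved by a generalized Shiryaev algorithm for every prior. A stochastically bounded pre-change family can be added for the Bayes risk and for Lorden's criterion. When the LFL depends on the change point, the equality of values survives in monotone models for the Bayesian and Pollak criteria, but it can fail for Lorden's. We have not treated the efficient computation of the rank updates, or the constrained Bayesian problem with an uncertain pre-change law.

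\end{document}
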